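# A Short Proof of the Growth-Rate Bound for Mean-Variance Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Summary:** Ottucsák and Vajda stated a bound on the growth rate lost by mean-variance investment with risk aversion $\lambda\in[0,1/2)$, in a stationary ergodic market whose price relatives are bounded above and away from zero. We give a short proof, both for a known distribution and for their kernel-based strategy, by completing one square and averaging. We obtain their inequality as stated for $\lambda\ge\lambda_0\approx0.1588$, where $(1-2\lambda_0)^3=2\lambda_0$. For $\lambda<\lambda_0$ their inequality is false. In that range the same proof gives it with one coefficient corrected, and the corrected coefficient is best possible.

*AMS 2020 subject classification:* 91G10, 60G10

*Key words and phrases:* growth rate, mean-variance portfolio, log-optimal portfolio, ergodic market, kernel estimate

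## 1 Introduction

An investor following Markowitz [8] maximizes the expected return minus $\lambda$ times its variance. An investor concerned only with long-run growth maximizes the expected logarithm of the return. In a stationary ergodic market the second rule attains the largest possible growth rate $W^*$, see Algoet and Cover [2]. How far below $W^*$ can the first rule fall?

Györfi, Lugosi and Udina [5] showed that a mixture of kernel-based experts attains $W^*$ without knowledge of the distribution. Györfi, Urbán and Vajda [6] studied the effect of replacing the logarithm by its quadratic Taylor polynomial. Building on this work, Ottucsák and Vajda [9, Theorems 4.1 and 5.1] stated an explicit bound on the loss of the mean-variance rule, for known and for unknown distributions. Their argument uses eight lemmas, two corollaries and results from [5], and we know of no other proof. More recently, Lam [7] studied online mean-variance strategies against a different benchmark, the constant mean-variance portfolio.

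Our proof has two steps. First, we bound the loss in a single period by inserting the first-order optimality condition into a quadratic and completing the square. Second, we observe that both sides of this inequality are Lipschitz functions of the distribution of the returns. We can therefore apply it to whichever distribution the investor uses, and pay only for the distance to the true one. We need neither convergence of optimal portfolios nor any theorem on log-optimal strategies.

The argument also shows that the bound of [9] needs a correction for small $\lambda$. We prove that bound for every $\lambda\in[0,1/2)$ for which it is true. For the remaining values we give a counterexample and prove the corrected bound.

Several ingredients are borrowed. The quadratic approximation comes from [6], the martingale decomposition is used in [9], and the averaging device is that of Breiman [3]. The order of limits in the kernel argument follows [5]. Writing a loss of growth as a square is familiar in continuous time, see for instance [10, Lemma 2].

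Sections 2 and 3 describe the market and the two rules. Section 4 states the result for a known distribution, and Section 5 for the kernel-based strategy. Section 6 gives the counterexample, and Section 7 proves the theorems.

## 2 The market model

There are $d$ assets. The vector $\mathbf X_n=(X_n^{(1)},\dots,X_n^{(d)})$ lists their price relatives in period $n$, and $\mathbf X_i^j$ stands for $(\mathbf X_i,\dots,\mathbf X_j)$. As in [9], we assume that for some $0<a<1$

$$\{\mathbf X_n\}_{n\in\mathbb Z}\ \text{ is stationary and ergodic, with values in } K=[a,1/a]^d. \tag{2.1}$$

We realize the process on $K^{\mathbb Z}$ with the shift $\tau$, so that $\mathbf X_n=\mathbf X_0\circ\tau^n$. Let $\pi_n=\pi_0\circ\tau^n$ be the conditional law of $\mathbf X_n$ given $\mathbf X_{-\infty}^{n-1}$.

A *portfolio* is a probability vector $\mathbf b\in\mathbb R^d$. A *strategy* chooses in period $n$ a portfolio $\mathbf b_n$ that is a measurable function of $\mathbf X_1^{n-1}$. Its wealth, from unit initial capital, is

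$$S_n=\prod_{i=1}^n\langle\mathbf b_i,\mathbf X_i\rangle .$$

For a law $P$ on $K$ and $\mathbf X\sim P$, put

$$Q(P)=\max_m\mathbb E(X^{(m)}-1)^2,\qquad T(P)=\max_m\mathbb E|X^{(m)}-1|^3,$$

$$A(P)=\max_m\mathbb E\{X^{(m)}-1-\log X^{(m)}\},\qquad M(P)=\min_m\mathbb E|X^{(m)}-1|.$$

We omit $P$ when it is clear, and write $t_\pm=\max(\pm t,0)$.

## 3 The mean-variance and the log-optimal rule

### 3.1 The Markowitz-type strategy

Fix $\lambda\ge0$. A *Markowitz portfolio for $P$* is any portfolio maximizing

$$\mathbb E\langle\mathbf b,\mathbf X\rangle-\lambda\operatorname{Var}\langle\mathbf b,\mathbf X\rangle,\qquad \mathbf X\sim P. \tag{3.1}$$

In period $n$ the *Markowitz-type strategy* holds a Markowitz portfolio for the conditional law of $\mathbf X_n$ given $\mathbf X_1^{n-1}$. We denote its wealth by $\bar S^*_{n,\lambda}$. Throughout, ties may be broken in any measurable way.

### 3.2 The log-optimal growth rate

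Put

$$g(\mathbf b,P)=\int\log\langle\mathbf b,\mathbf x\rangle\,P(d\mathbf x),\qquad G(P)=\max_{\mathbf b}g(\mathbf b,P).$$

The log-optimal growth rate is $W^*=\mathbb E\,G(\pi_0)$.

### 3.3 The connection between the two rules

Let $\mathbf X\sim P$, and let $u=\langle\mathbf b,\mathbf X\rangle-1$ and $v=\langle\mathbf b',\mathbf X\rangle-1$ be the net returns of two portfolios. By convexity, $\mathbb Eu^2\le Q$ and $\mathbb E|u|^3\le T$, and likewise for $v$.

Let $h(t)=t-t^2/2$. For $t\ge a-1$, the difference

$$\log(1+t)-h(t)=\int_0^t\frac{s^2}{1+s}\,ds$$

lies between $-t_-^3/(3a)$ and $|t|^3/3$. Hence

$$g(\mathbf b',P)-g(\mathbf b,P)\le\mathbb E\{h(v)-h(u)\}+\frac T3+\frac{\mathbb Eu_-^3}{3a}. \tag{3.2}$$

The one-period problem is thus a quadratic one.

## 4 The loss of growth when the distribution is known

For $0\le\lambda<1/2$ define

$$D_\lambda=\frac1{1-2\lambda}\left[\frac{2\lambda}{a}A+\Big|2\lambda-\frac12\Big|\,(Q-M^2)+\frac{1+a^{-3}}3\,T\right].$$

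Theorem 4.1 of [9] asserts that, under (2.1),

$$W^*\ge\liminf_{n\to\infty}\frac1n\log\bar S^*_{n,\lambda}\ge W^*-\mathbb E\,D_\lambda(\pi_0)\qquad\text{a.s.} \tag{4.1}$$

We work with the following quantity, defined for all $\lambda\ge0$:

$$L_\lambda=\frac{(1-2\lambda)^2}2\,Q+\Big(c_\lambda+\frac{1+a^{-1}}3\Big)T,\qquad c_\lambda=\lambda(\lambda+|1-2\lambda|).$$

For $0\le\lambda<1/2$ also put

$$\eta_\lambda=\Big(\frac{(1-2\lambda)^2}2-\frac\lambda{1-2\lambda}\Big)_+ .$$

Then $\eta_\lambda=0$ exactly when $\lambda\ge\lambda_0$, where $\lambda_0\approx0.1588$ is the real root of $(1-2\lambda)^3=2\lambda$.

**Theorem 4.1** *Assume (2.1).*

*(i) For every $\lambda\ge0$,*

$$W^*\ge\liminf_{n\to\infty}\frac1n\log\bar S^*_{n,\lambda}\ge W^*-\mathbb E\,L_\lambda(\pi_0)\qquad\text{a.s.}$$

*(ii) For $0\le\lambda<1/2$ and every law on $K$, we have $L_\lambda\le D_\lambda+\eta_\lambda M^2$.*

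*In particular, (4.1) holds as stated for $\lambda_0\le\lambda<1/2$. For $0\le\lambda<\lambda_0$ it holds with $D_\lambda+\eta_\lambda M^2$ in place of $D_\lambda$.*

**Remark 4.2** The correction is necessary, by Proposition 6.1. The term $-M^2$ enters [9] in its display (7.12), which in effect bounds the second moment of a portfolio's net return from below by $M^2$. This fails when the assets hedge each other.

Since $\eta_\lambda\le|2\lambda-\frac12|/(1-2\lambda)$, Theorem 4.1 also gives (4.1) for all $\lambda\in[0,1/2)$ when $-M^2$ is simply deleted. That is the form of the bound in display (7.24) of [9].

## 5 The kernel-based strategy

For positive integers $k,\ell$ choose radii $r_{k,\ell}>0$ with $\lim_{\ell\to\infty}r_{k,\ell}=0$ for each $k$. Choose also weights $q_{k,\ell}>0$ with sum one. In period $n$, expert $(k,\ell)$ forms the set

$$J_n=\{k<i<n:\ \|\mathbf X_{i-k}^{i-1}-\mathbf X_{n-k}^{n-1}\|\le r_{k,\ell}\},$$

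where the norm is Euclidean. It then holds a Markowitz portfolio for the empirical law of $(\mathbf X_i)_{i\in J_n}$. This is rule (5.3) of [9]: the objective there, divided by $|J_n|$, differs from (3.1) by a constant.

If $J_n$ is empty, the expert holds the uniform portfolio. In this case we define the empirical law to be the point mass at $(1,\dots,1)$, for which every portfolio is a Markowitz portfolio.

The kernel-based strategy gives expert $(k,\ell)$ the fraction $q_{k,\ell}$ of the initial capital. If $S_n^{(k,\ell)}$ is that expert's wealth from unit capital, the strategy has wealth

$$\bar S_{n,\lambda}=\sum_{k,\ell}q_{k,\ell}S_n^{(k,\ell)}.$$

**Theorem 5.1** *Assume (2.1). For every $\lambda\ge0$,*

$$\liminf_{n\to\infty}\frac1n\log\bar S_{n,\lambda}\ge W^*-\mathbb E\,L_\lambda(\pi_0)\qquad\text{a.s.}$$

*For $\lambda<1/2$ one may replace $L_\lambda$ by $D_\lambda+\eta_\lambda M^2$. For $\lambda_0\le\lambda<1/2$ this is Theorem 5.1 of [9].*

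## 6 A two-asset example

This section is not used in the proofs of the theorems.

**Proposition 6.1** *Let $0\le\lambda<\lambda_0$ and $0\le\eta<\eta_\lambda$. There is an i.i.d. market with two assets, satisfying (2.1) for some $a$, in which*

$$\limsup_{n\to\infty}\frac1n\log\bar S^*_{n,\lambda}<W^*-\mathbb E\{D_\lambda(\pi_0)+\eta M(\pi_0)^2\}\qquad\text{a.s.}$$

*For any radii and suitable weights $q_{k,\ell}$, the same holds for $\bar S_{n,\lambda}$.*

**Proof.** Let the $\xi_n$ be independent fair signs. For small $\varepsilon>0$ put $\delta=4\lambda\varepsilon^2+\varepsilon^3$, $a=1-2\varepsilon$, and

$$\mathbf X_n=(1+\varepsilon\xi_n+\delta,\ 1-\varepsilon\xi_n).$$

For the portfolio $(t,1-t)$, the objective (3.1) equals $1+t\delta-\lambda(2t-1)^2\varepsilon^2$. Its derivative on $[0,1]$ is at least $\varepsilon^3$, so the Markowitz-type strategy always takes $t=1$.

The expected log return of $(t,1-t)$ is

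$$\phi(t)=\big(4\lambda t-\tfrac12(2t-1)^2\big)\varepsilon^2+O(\varepsilon^3).$$

By the law of large numbers the strategy has growth rate $\phi(1)$, and

$$W^*-\phi(1)\ge\phi(\tfrac12+\lambda)-\phi(1)=\tfrac12(1-2\lambda)^2\varepsilon^2+O(\varepsilon^3).$$

On the other hand, $Q=\varepsilon^2+\delta^2$, $M=\varepsilon$, $A=\varepsilon^2/2+O(\varepsilon^3)$ and $T=O(\varepsilon^3)$. Therefore

$$D_\lambda+\eta M^2=\Big(\frac\lambda{1-2\lambda}+\eta\Big)\varepsilon^2+O(\varepsilon^3).$$

This is less than $W^*-\phi(1)$ when $\varepsilon$ is small enough.

Now consider expert $(k,\ell)$. The block $\mathbf X_{i-k}^{i-1}$ takes finitely many values and is independent of $\mathbf X_i$. By the ergodic theorem, the expert's empirical law converges a.s. to the law of $\mathbf X_0$. Its objective is therefore eventually strictly increasing in $t$, and from then on it takes $t=1$. Thus

$$R_{k,\ell}=\sup_n S_n^{(k,\ell)}/\bar S^*_{n,\lambda}<\infty\qquad\text{a.s.}$$

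Choose constants $m_{k,\ell}\ge1$ with $\mathbb P(R_{k,\ell}>m_{k,\ell})\le2^{-k-\ell}$, and take $q_{k,\ell}$ proportional to $2^{-k-\ell}/m_{k,\ell}$. By the Borel–Cantelli lemma, $\sum q_{k,\ell}R_{k,\ell}<\infty$ a.s. Hence $\bar S_{n,\lambda}/\bar S^*_{n,\lambda}$ is a.s. bounded. ∎

## 7 Proofs

We use Birkhoff's ergodic theorem, the strong law for bounded martingale differences, Lévy's martingale convergence theorem and basic facts on weak convergence. For laws on $K$ let

$$\rho(P,P')=\sup\Big\{\Big|\int f\,dP-\int f\,dP'\Big|:\ f\text{ is 1-Lipschitz}\Big\}.$$

Since $K$ is compact, $\rho$ is bounded and metrizes weak convergence. On a compact metric space, weak convergence can be tested on countably many continuous functions. Almost sure weak convergence can therefore be checked one function at a time.

Theorem 4.1 rests on two lemmas.

**Lemma 7.1** *If $P$ is a law on $K$ and $\mathbf b$ is a Markowitz portfolio for $P$, then $G(P)-g(\mathbf b,P)\le L_\lambda(P)$.*

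**Proof.** Let $\mathbf b'$ be any portfolio, and let $u,v$ be as in Section 3.3. Put $w=v-u$, $\mu=\mathbb Eu$, $\sigma^2=\operatorname{Var}u$ and $\theta=\min(\mu,1)$. The derivative of (3.1) at $\mathbf b$ in the direction $\mathbf b'-\mathbf b$ is nonpositive:

$$\mathbb E\{w(1-2\lambda(u-\mu))\}\le0.$$

Subtract $1-\theta\ge0$ times this expectation from the right side of the identity $\mathbb E\{h(v)-h(u)\}=\mathbb E\{w(1-u)-w^2/2\}$. With $y=(\theta-\mu)-(1-2\lambda+2\lambda\theta)(u-\mu)$, we obtain

$$\mathbb E\{h(v)-h(u)\}\le\mathbb E\{wy-\tfrac12w^2\}\le\tfrac12\mathbb Ey^2=\tfrac12(1-2\lambda+2\lambda\theta)^2\sigma^2+\tfrac12(\mu-1)_+^2 .$$

Since $|\theta|\le\min(1,|\mu|)$, we have $(1-2\lambda+2\lambda\theta)^2\le(1-2\lambda)^2+4c_\lambda|\mu|$. Moreover,

$$\sigma^2\le Q,\qquad 2|\mu|\sigma^2\le(\mu^2+\sigma^2)^{3/2}\le\mathbb E|u|^3\le T,\qquad(\mu-1)_+^2\le\tfrac14\mu_+^3\le\tfrac14\mathbb Eu_+^3,$$

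where the last estimate uses $\mu-1\le\mu^2/4$. Hence

$$\mathbb E\{h(v)-h(u)\}\le\tfrac12(1-2\lambda)^2Q+c_\lambda T+\tfrac18\mathbb Eu_+^3 .$$

Insert this in (3.2) and use $\frac18\mathbb Eu_+^3+\frac1{3a}\mathbb Eu_-^3\le\frac T{3a}$. ∎

**Lemma 7.2** *Assume (2.1). For $j\ge0$ let $P_j$ be a law on $K$ that is a measurable function of $\mathbf X_{-j}^{-1}$. Suppose that in each period $n$ a strategy holds a Markowitz portfolio for $P_{n-1}\circ\tau^n$. Then almost surely*

$$W^*\ge\liminf_{n\to\infty}\frac1n\log S_n\ge W^*-\mathbb E\,L_\lambda(\pi_0)-C\,\mathbb E\limsup_{j\to\infty}\rho(P_j,\pi_0),$$

*where $C$ depends only on $a$ and $\lambda$.*

**Proof.** The functions $\log\langle\mathbf b,\mathbf x\rangle$, $(x^{(m)}-1)^2$ and $|x^{(m)}-1|^3$ are Lipschitz on $K$, uniformly in $\mathbf b$ and $m$. Maxima preserve Lipschitz bounds. So there is a constant $C$ such that, for every $\mathbf b$, the map

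$$P\mapsto G(P)-g(\mathbf b,P)-L_\lambda(P)$$

is $C$-Lipschitz for $\rho$. For $\mathbf b=\mathbf b_i$ this map is nonpositive at $P_{i-1}\circ\tau^i$, by Lemma 7.1. Put $e_N=\sup_{j\ge N}\rho(P_j,\pi_0)$. Evaluating the map at $\pi_i$ gives, for $i>N$,

$$G(\pi_i)\ge g(\mathbf b_i,\pi_i)\ge G(\pi_i)-L_\lambda(\pi_i)-C\,e_N\circ\tau^i. \tag{7.1}$$

The variables $\log\langle\mathbf b_i,\mathbf X_i\rangle-g(\mathbf b_i,\pi_i)$ are bounded martingale differences for the filtration $\sigma(\mathbf X_{-\infty}^i)$. Thus

$$\frac1n\log S_n-\frac1n\sum_{i=1}^ng(\mathbf b_i,\pi_i)\to0\qquad\text{a.s.}$$

Average (7.1) over $i$ and apply Birkhoff's theorem to its outer terms. Then let $N\to\infty$, using bounded convergence. ∎

**Proof of Theorem 4.1.** (i) Apply Lemma 7.2 with $P_j$ the conditional law of $\mathbf X_0$ given $\mathbf X_{-j}^{-1}$. By Lévy's theorem, $\rho(P_j,\pi_0)\to0$ a.s.

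(ii) For $0<x\le1/a$,

$$x-1-\log x=\int_1^x\frac{t-1}t\,dt\ge\frac a2(x-1)^2,$$

so $2A/a\ge Q$. Also $M^2\le Q$ and $\lambda+|2\lambda-\frac12|\ge\frac12-\lambda$. The first two terms of $D_\lambda$ therefore sum to at least

$$\frac\lambda{1-2\lambda}M^2+\frac12(Q-M^2).$$

After adding $\eta_\lambda M^2$, this is at least $\frac12(1-2\lambda)^2Q$. Finally, $c_\lambda=\lambda(1-\lambda)\le\lambda$, so the coefficients of $T$ satisfy

$$\frac{1+a^{-3}}{3(1-2\lambda)}\ge(1+2\lambda)\frac{1+a^{-1}}3\ge c_\lambda+\frac{1+a^{-1}}3 .\qquad∎$$

For Theorem 5.1 it remains to identify the limit of an expert's empirical law. The expert's ball has a random centre, so we need the ergodic theorem to hold for all centres outside a single null set. Much more general uniform ergodic theorems are known, see Adams and Nobel [1]. The case we need has a short direct proof.

Fix $k\ge1$ and $r>0$, and put $Z_i=\mathbf X_{i-k}^{i-1}$. Let $\gamma$ be the law of $(Z_0,\mathbf X_0)$ on $K^k\times K$. For $j>k$ let $\gamma_j$ be the empirical law of the pairs $(Z_i,\mathbf X_i)$ with $k-j\le i\le-1$. For $s\in K^k$ put

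$$B_s=\{(z,\mathbf x):\|z-s\|\le r\},\qquad\Sigma_s=\{(z,\mathbf x):\|z-s\|=r\}.$$

**Lemma 7.3** *Assume (2.1). Almost surely, $\int_{B_s}f\,d\gamma_j\to\int_{B_s}f\,d\gamma$ for all $s\in K^k$ and all continuous $f$ on $K^k\times K$.*

**Proof.** The pairs $(s,\mathbf 1_{\Sigma_s})$ form a subset of the separable metric space $K^k\times L^1(\gamma)$. Choose a countable set $\Lambda$ of centres whose pairs are dense in this subset. By Birkhoff's theorem for $\tau^{-1}$, almost surely $\gamma_j\to\gamma$ weakly and $\gamma_j(F)\to\gamma(F)$ for every finite intersection $F$ of sets $\Sigma_t$ with $t\in\Lambda$. Fix such an outcome.

Given $s$ and $\varepsilon>0$, choose $t_1,t_2,\ldots\in\Lambda$ with $t_m\to s$ and $\gamma(\Sigma_s\setminus\Sigma_{t_m})\le\varepsilon2^{-m}$. The set $F=\bigcap_m\Sigma_{t_m}$ satisfies

$$F\subseteq\Sigma_s,\qquad\gamma(F)\ge\gamma(\Sigma_s)-\varepsilon.$$

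The polynomials $\|z-t_m\|^2-r^2$ span a finite-dimensional space, so $F$ is already the intersection of finitely many of the $\Sigma_{t_m}$. Thus $\gamma_j(F)\to\gamma(F)$. Letting $\varepsilon\to0$ gives $\liminf_j\gamma_j(\Sigma_s)\ge\gamma(\Sigma_s)$. Weak convergence gives the same inequality for the open set $B_s\setminus\Sigma_s$, and so

$$\liminf_j\gamma_j(B_s)\ge\gamma(B_s). \tag{7.2}$$

We may assume $0\le f\le1$. Both $f\mathbf 1_{B_s}$ and $(1-f)\mathbf 1_{B_s}$ are upper semicontinuous. For each of them, the upper limit of the $\gamma_j$-integrals is therefore at most the $\gamma$-integral. Their sum is $\mathbf 1_{B_s}$, so (7.2) forces both sequences to converge to their $\gamma$-integrals. ∎

We also use the Lebesgue–Besicovitch differentiation theorem [4, Section 1.7], in the following form. Let $\nu$ be a finite Borel measure on a Euclidean space and $\varphi$ a bounded Borel function. For $\nu$-almost every $s$, all closed balls about $s$ of positive radius have positive measure, and the $\nu$-average of $\varphi$ over them tends to $\varphi(s)$ as the radius tends to zero.

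**Proof of Theorem 5.1.** Fix $(k,\ell)$ and take $r=r_{k,\ell}$. Let $P_j$ be the law of $\mathbf x$ under $\gamma_j(\,\cdot\mid B_{Z_0})$. When $j\le k$ or $\gamma_j(B_{Z_0})=0$, let $P_j$ be the point mass at $(1,\dots,1)$. The empirical law used by the expert in period $n$ is then $P_{n-1}\circ\tau^n$.

Almost surely $\gamma(B_{Z_0})>0$. By Lemma 7.3, $P_j$ converges weakly a.s. to the law $P^{k,\ell}$ of $\mathbf x$ under $\gamma(\,\cdot\mid B_{Z_0})$. Since $\bar S_{n,\lambda}\ge q_{k,\ell}S_n^{(k,\ell)}$, Lemma 7.2 shows that almost surely, for all $k$ and $\ell$,

$$\liminf_{n\to\infty}\frac1n\log\bar S_{n,\lambda}\ge W^*-\mathbb E\,L_\lambda(\pi_0)-C\,\mathbb E\,\rho(P^{k,\ell},\pi_0). \tag{7.3}$$

For continuous $f$ on $K$, the integral $\int f\,dP^{k,\ell}$ is the average of $z\mapsto\mathbb E\{f(\mathbf X_0)\mid Z_0=z\}$ over the ball of radius $r_{k,\ell}$ about $Z_0$, with respect to the law of $Z_0$. By the differentiation theorem, as $\ell\to\infty$, the law $P^{k,\ell}$ converges weakly a.s. to the conditional law of $\mathbf X_0$ given $\mathbf X_{-k}^{-1}$. By Lévy's theorem, that conditional law converges weakly a.s. to $\pi_0$ as $k\to\infty$. Bounded convergence gives

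$$\lim_{k\to\infty}\lim_{\ell\to\infty}\mathbb E\,\rho(P^{k,\ell},\pi_0)=0.$$

Together with (7.3), this proves the bound with $L_\lambda$. The remaining assertions follow from Theorem 4.1(ii). ∎
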